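\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}

\begin{document}

\title{Memoryless Joint Sensing and Communication:\\
A Short Proof of the Capacity-Distortion Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a message over a memoryless channel with i.i.d.\ states and estimates the states from generalized feedback. The receiver knows the states. Kobayashi, Caire, and Kramer determined the largest reliable rate under a constraint on the expected distortion. We give a short, self-contained proof of their theorem for finite alphabets and every feasible distortion, including the smallest. The converse is one application of Jensen's inequality. Achievability uses Markov's inequality and one law of large numbers. Neither part needs an optimal estimator, typical sequences, or concavity or continuity of the tradeoff. The proof extends to standard Borel alphabets and unbounded distortion functions at all distortions above the minimum. An example shows that the formula itself can fail at the minimum if the input alphabet is infinite.
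\end{abstract}

\section{Introduction}
A radio that listens to the echo of its own signal can learn about its surroundings while it sends data. The inputs that give the most informative echo need not carry the most data, so the two tasks compete. Kobayashi, Caire, and Kramer \cite{kck} quantified this competition for memoryless channels with i.i.d.\ states. They showed that the best rate is the maximum of $I(X;Y|S)$ under a single-letter distortion constraint.

The proof in \cite{kck} starts from two lemmas, one on the optimal estimator and one on the monotonicity and concavity of the tradeoff. Its converse uses Fano's inequality, the chain rule, and concavity. Its direct part uses joint typicality, the packing and typical average lemmas, and a back-off in distortion that is removed by continuity. The journal version \cite{akwc} proves that symbolwise estimation is optimal for every code. Distortion then becomes an input cost, as in the earlier work \cite{zvm} on estimation at the receiver, and it remains to prove a capacity-cost theorem with feedback. Nikbakht et al.\ \cite{nwsp} study finite blocklengths by combining the same estimator with information density bounds and the Berry--Esseen theorem. Their direct part is the closest to ours. Related results include a converse for excess distortion with feedback \cite{sw} and information-spectrum formulas \cite{chen}.

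We take a shorter route that avoids the reduction to an input cost and invokes no coding theorem. It has three steps.
\begin{enumerate}
\item Any code, observed at a random time, already has a distribution of the form allowed in the theorem. This includes its estimator, so the estimator never has to be optimized.
\item One expectation involving a likelihood ratio is at most $2$. Taking logarithms gives the single-letter rate bound. This replaces Fano's inequality, the chain rule, and the concavity lemma together.
\item A random code is fixed by one weighted sum of error probability and distortion. The distortion enters only through its mean, so it need not be bounded or concentrated, and no back-off is required.
\end{enumerate}

The contribution is this route; its tools are known. The Markov property behind the first step is the one used to derive the optimal estimator in \cite{akwc,nwsp}. A random time index is standard and appears for this model in \cite{awk}. The second step compares the channel with one whose output ignores its input, as in the meta-converse \cite{ppv}, and uses Jensen's inequality as in the Donsker--Varadhan bound \cite{dv}. Our bound on the random coding error is that of Lomnitz and Feder \cite{lf}, who shortened an argument of Shannon \cite{shannon}. The exact evaluation of the distortion averaged over codebooks appears in \cite{nwsp}. Selection by a weighted sum is a common device of the probabilistic method.

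Section~\ref{sec:model} fixes the model, and Section~\ref{sec:tradeoff} contains the whole proof. Section~\ref{sec:ext} adds input costs and general alphabets, and Section~\ref{sec:ex} examines the minimum distortion in two examples.

\section{System Model}\label{sec:model}
We use the model of \cite{kck}. At time $i$ the transmitter sends $X_i\in\Xc$ and then observes the feedback $Z_i\in\Zc$. The receiver observes the output $Y_i\in\Yc$ and the state $S_i\in\Sc$, which we group as $V_i=(Y_i,S_i)$. The states are i.i.d.\ and the channel is memoryless, so each use is governed by
\[
P_{VZ|X}(y,s,z|x)=P_S(s)\,P_{YZ|XS}(y,z|x,s).
\]
This kernel determines $P_{V|X}$, $P_{Z|XV}$, and $P_{V|XZ}$, where a pmf conditioned on an impossible event is chosen arbitrarily. Estimates lie in $\hat\Sc$ and are scored by $d:\Sc\times\hat\Sc\to[0,\infty)$. All alphabets are finite unless stated otherwise, and logarithms are to base $2$.

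An $(M,n)$ code has four parts:
\begin{enumerate}
\item a message $W$, uniform on $[1:M]$;
\item an encoder that draws $X_i$ from a pmf $\phi_i(\cdot|W,Z^{i-1})$;
\item a decoder $\hat W=g(V^n)\in[1:M]$;
\item an estimator $\hat S^n=h(X^n,Z^n)$.
\end{enumerate}
The codes that we construct are deterministic, so the result is the same if randomized encoders are excluded. The pmf of $(W,X^n,V^n,Z^n)$ is
\begin{equation}\label{eq:joint}
\frac1M\prod_{i=1}^n\phi_i(x_i|w,z^{i-1})\,P_{VZ|X}(v_i,z_i|x_i).
\end{equation}
The error probability and the distortion of the code are
\[
P_e=\Pr(\hat W\ne W),\qquad
\Delta=\frac1n\sum_{i=1}^n\EE[d(S_i,\hat S_i)].
\]
We call $(R,D)$, with $R\ge0$, achievable if some sequence of $(\lceil2^{nR}\rceil,n)$ codes has $P_e\to0$ and $\limsup\Delta\le D$. The supremum of such $R$ is the capacity-distortion tradeoff $C(D)$.

\section{Capacity-Distortion Tradeoff}\label{sec:tradeoff}
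Call a pair $(P_X,P_{\hat S|XZ})$ a \emph{design}. It defines random variables $X$, $V=(Y,S)$, $Z$, and $\hat S$ with pmf
\begin{equation}\label{eq:design}
P_X(x)\,P_{VZ|X}(v,z|x)\,P_{\hat S|XZ}(\hat s|x,z).
\end{equation}
The designs form a compact set on which $I(X;Y|S)$ and the distortion $\EE[d(S,\hat S)]$ are continuous. Let $D_{\min}$ be the smallest distortion of a design.

\begin{theorem}[Kobayashi, Caire, and Kramer]\label{th:main}
For finite alphabets and every $D\ge D_{\min}$,
\[
C(D)=\max I(X;Y|S),
\]
the maximum being over designs with $\EE[d(S,\hat S)]\le D$. No pair $(R,D)$ with $D<D_{\min}$ is achievable.
\end{theorem}

Both directions use the likelihood ratio of a design,
\[
\ell(x,v)=\frac{P_{V|X}(v|x)}{P_V(v)},\qquad
L(x^n,v^n)=\prod_{i=1}^n\ell(x_i,v_i).
\]
We abbreviate $L(X^n,V^n)$ to $L$. Since $X$ and $S$ are independent,
\begin{equation}\label{eq:mean}
\EE[\log\ell(X,V)]=I(X;V)=I(X;Y|S).
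\end{equation}
The following lemma turns a code into a design.

\begin{lemma}\label{lem:time}
Fix a code, and let $T$ be uniform on $[1:n]$ and independent of everything else. Then $(X_T,V_T,Z_T,\hat S_T)$ has a pmf of the form \eqref{eq:design}.
\end{lemma}
\begin{proof}
Given $(T,X_T)$, the pair $(V_T,Z_T)$ has pmf $P_{VZ|X}(\cdot|X_T)$. In \eqref{eq:joint}, $v_i$ occurs only in the factor $P_{VZ|X}(v_i,z_i|x_i)$. Hence, given $(T,X^n,Z^n)$, the variable $V_T$ has pmf $P_{V|XZ}(\cdot|X_T,Z_T)$. As $\hat S_T$ is a function of $(T,X^n,Z^n)$, it is independent of $V_T$ given $(X_T,Z_T)$.
\end{proof}

\subsection{Converse}\label{sec:converse}
Fix an $(M,n)$ code and take its design from Lemma~\ref{lem:time}. Then $0<L<\infty$ almost surely, and averaging over $T$ gives
\begin{equation}\label{eq:exact}
\EE[d(S,\hat S)]=\Delta,\qquad \EE[\log L]=nI(X;Y|S).
\end{equation}
Let $K(w,v^n)$ equal $M$ if $g(v^n)=w$ and $1$ otherwise, and write $K=K(W,V^n)$. Then
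\begin{align*}
\EE\Big[\frac KL\Big]
&\overset{\mathrm{(a)}}\le
\sum_{w,v^n}\frac{K(w,v^n)}M\,P_V^n(v^n)\\
&\quad\times\sum_{x^n,z^n}\prod_{i=1}^n
\phi_i(x_i|w,z^{i-1})P_{Z|XV}(z_i|x_i,v_i)\\
&\overset{\mathrm{(b)}}=
\sum_{v^n}P_V^n(v^n)\sum_w\frac{K(w,v^n)}M
\overset{\mathrm{(c)}}=\frac{2M-1}M\le2.
\end{align*}
In (a) we put $P_{VZ|X}=P_{V|X}P_{Z|XV}$ in \eqref{eq:joint}, divide by $L$, and extend the sum to outcomes of probability zero. In (b) the inner sum is $1$, as seen by summing in the order $z_n,x_n,\dots,z_1,x_1$. Step (c) holds because exactly one $w$ equals $g(v^n)$.

Jensen's inequality now gives $\EE[\log K]\le\EE[\log L]+1$, that is,
\begin{equation}\label{eq:converse}
(1-P_e)\log M\le nI(X;Y|S)+1.
\end{equation}
If a sequence of codes achieves $(R,D)$, then by \eqref{eq:exact} and \eqref{eq:converse} any limit point of their designs satisfies $\EE[d(S,\hat S)]\le D$ and $I(X;Y|S)\ge R$. Such a point exists by compactness.

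\subsection{Achievability}\label{sec:direct}
Fix a design with distortion at most $D$. Let $0\le R<I(X;Y|S)$ and $M=\lceil2^{nR}\rceil$.

\paragraph{Code generation}
Draw $M$ codewords with i.i.d.\ letters from $P_X$. Independently, draw a table $\psi$ whose entry $\psi(x,z)$ has pmf $P_{\hat S|XZ}(\cdot|x,z)$. A bar denotes an average over these choices.

\paragraph{Encoding, decoding, and estimation}
The input $X^n$ is the codeword of $W$. The receiver picks a message of maximum likelihood given $V^n$, breaking ties by index. The estimates are $\hat S_i=\psi(X_i,Z_i)$.

\paragraph{Analysis}
Under the random code, the triples $(X_i,V_i,Z_i)$ are i.i.d.\ with pmf $P_XP_{VZ|X}$ and independent of $\psi$. Each $(X_i,V_i,Z_i,\hat S_i)$ therefore has pmf \eqref{eq:design}, and so $\overline\Delta\le D$.

Following \cite{lf}, condition on $(W,X^n,V^n)$. The codeword $\tilde X^n$ of any other message still has pmf $P_X^n$, so $L(\tilde X^n,V^n)$ has conditional mean $1$. By Markov's inequality, it is at least $L$ with probability at most $1/L$. The union bound gives
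\begin{equation}\label{eq:eps}
\overline{P_e}\le\EE\big[\min\{1,M/L\}\big]=:\epsilon_n^2,
\qquad \epsilon_n>0.
\end{equation}
By \eqref{eq:mean} and the weak law of large numbers, $\frac1n\log(M/L)$ tends in probability to $R-I(X;Y|S)<0$. Hence $\epsilon_n\to0$.

\paragraph{Selection of a code}
We have shown that $\overline{P_e}+\epsilon_n\overline\Delta\le\epsilon_n^2+\epsilon_nD$. Some choice of the codewords and the table thus satisfies
\begin{equation}\label{eq:select}
P_e+\epsilon_n\Delta\le\epsilon_n(D+\epsilon_n).
\end{equation}
Both terms on the left are nonnegative, so this one code has
\[
P_e\le\epsilon_n(D+\epsilon_n)\to0,\qquad
\Delta\le D+\epsilon_n\to D.
\]
The pair $(0,D)$ is achievable even if $I(X;Y|S)=0$, since $M=1$ gives $P_e=0$ and $\overline\Delta\le D$. This completes the proof of Theorem~\ref{th:main}.\hfill$\square$

\section{Extensions}\label{sec:ext}
Input costs and unbounded distortion functions are mentioned in \cite{kck} without proof. We show how the argument above accommodates each of them.

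\subsection{Input Cost}
Keep the alphabets finite, let $\beta=\frac1n\sum_i\EE[b(X_i)]$ for a cost function $b$, and also require $\limsup\beta\le B$. Theorem~\ref{th:main} then holds with the added constraint $\EE[b(X)]\le B$, whenever some design meets both constraints.

For the converse, the design of Lemma~\ref{lem:time} has $\EE[b(X)]=\beta$. For achievability, the cost $\beta$ of the random code is an average of $nM$ bounded i.i.d.\ terms with mean at most $B$. Hence $\eta_n=\overline{(\beta-B)^+}\to0$. Add $\eta_n$ to the definition of $\epsilon_n^2$, and use $P_e+(\beta-B)^+$ in place of $P_e$ in \eqref{eq:select}.

\subsection{General Alphabets}
Now let the alphabets be standard Borel spaces, with all maps and kernels measurable and no cost constraint. Let $D_{\min}$ be the infimum of the distortions of designs. Let $\Gamma(D)$ be the supremum, possibly infinite, of $I(X;Y|S)$ over designs with distortion at most $D$.

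\begin{theorem}\label{th:general}
Let the alphabets be standard Borel, let $d\ge0$ be measurable and possibly unbounded, and let $D<\infty$. Then $C(D)=\Gamma(D)$ in each of the following cases:
\begin{enumerate}
\item $D>D_{\min}$;
\item $D=D_{\min}$, $\Xc$ is finite, and for every $x$ the infimum $c(x)$ of $\EE[d(S,\hat S)|X=x]$ over $P_{\hat S|XZ}$ is finite and attained.
\end{enumerate}
\end{theorem}

We use the following standard facts about these spaces \cite{kallenberg,gray}. Conditional kernels such as $P_{V|XZ}$ and $P_{Z|XV}$ exist. Every kernel $P_{\hat S|XZ}(\cdot|x,z)$ is the law of $f(x,z,U)$ for a measurable $f$ and a uniform $U$ on $[0,1]$. The information $I(X;V)$ is the supremum of $I(X;\kappa(V))$ over measurable maps $\kappa$ with finite range. If it is finite, then $\ell=dP_{XV}/d(P_X\times P_V)$ exists, and $\log\ell(X,V)$ is integrable with mean $I(X;V)$.

\begin{proof}
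For achievability, take $\psi=f(\cdot,\cdot,U)$ as the table. Choose $\kappa$ with $I(X;\kappa(V))>R$, and use $\kappa(V_i)$ in place of $V_i$ in the decoder and in $L$. Section~\ref{sec:direct} then applies, since it uses no upper bound on $d$.

For the converse, Lemma~\ref{lem:time} remains valid: one can generate $(W,X^n,Z^n)$ first and then draw each $V_i$ from $P_{V|XZ}(\cdot|X_i,Z_i)$. If the resulting design has $I(X;V)=\infty$, then \eqref{eq:converse} is trivial. Otherwise define $L$ from the density $\ell$. We have $P_{V|X}(dv|x)=\ell(x,v)P_V(dv)$ outside a $P_X$-null set of inputs. Since $P_{X_iV_i}\le nP_{XV}$, each $X_i$ avoids that set almost surely, and each $\log\ell(X_i,V_i)$ is integrable. Steps (a)--(c) hold with integrals in place of sums, and they give \eqref{eq:converse}. Only the compactness step needs a replacement.

In case 1, take a design with distortion $D_0<D$. By averaging, some input $x_0$ and table $\psi_0$ give distortion at most $D_0$. Fix $\theta>0$ and codes that achieve $(R,D)$. Append $\lceil\theta n\rceil$ channel uses with input $x_0$ and estimator $\psi_0$, and let the decoder ignore them. The longer codes have
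\[
\limsup\Delta\le\frac{D+\theta D_0}{1+\theta}<D.
\]
For large $n$ their designs have distortion at most $D$, so \eqref{eq:converse} yields $R\le(1+\theta)\Gamma(D)$. Now let $\theta\to0$.

In case 2, the design of each code has $\sum_xP_X(x)c(x)\le\Delta$. Let $p_x\in[0,1]$ be the density of $P_{V|X}(\cdot|x)$ with respect to the finite measure $\mu=\sum_xP_{V|X}(\cdot|x)$. With $F(t)=t\log t$,
\[
I(X;V)=\int\Big[\sum_xP_X(x)F(p_x)-F\Big(\sum_xP_X(x)p_x\Big)\Big]d\mu,
\]
which is continuous in $P_X$ by bounded convergence. Take a limit point of the input pmfs and pair it with the estimators that attain $c(x)$. This design has distortion at most $D$ and $I(X;Y|S)\ge R$.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples have binary states and estimates, Hamming distortion, and $D_{\min}=0$.

\subsection{Binary Multiplicative Channel}
As in \cite{kck}, let $X$ be binary, $Y=Z=SX$, and $P_S(1)=q\in(0,1/2]$. If $P_X(0)=p$, then $I(X;Y|S)=qH_2(p)$, where $H_2$ is the binary entropy function. The input $1$ reveals the state and the input $0$ reveals nothing, so the least distortion is $qp$. Theorem~\ref{th:main} recovers $C(D)=qH_2(D/q)$ for $0\le D\le q/2$. By \eqref{eq:exact} and \eqref{eq:converse}, every code with $\Delta\le D\le q/2$ satisfies
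\[
(1-P_e)\log M\le nqH_2(D/q)+1
\]
at every blocklength.

The slope of $C(D)$ is infinite at $D=0$. Thus no single finite multiplier gives a tight Lagrangian converse \cite{liu} there. Section~\ref{sec:converse} covers this point along with all the others.

\subsection{An Infinite Input Alphabet}
Let $\Xc=\{0,1,2,\dots\}$, let $S$ be uniform, and let $Y=X\bmod2$. The feedback $Z$ equals $S$ unless it is erased. Erasure occurs independently of $S$ with probability $e(X)$, where $e(0)=0$ and $e(x)=1/x$ for $x\ge1$. Then $c(x)=e(x)/2$. A design with zero distortion must use only the input $0$, so $\Gamma(0)=0$.

At blocklength $n$, however, the two inputs $n$ and $n+1$ carry one bit per channel use without error, at distortion at most $1/(2n)$. Hence $C(0)\ge1>\Gamma(0)$. The finiteness of $\Xc$ therefore cannot simply be dropped from case 2 of Theorem~\ref{th:general}.

\begin{thebibliography}{99}
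\bibitem{kck}
M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp.~111--115, arXiv:1805.05713.

\bibitem{akwc}
M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, pp.~1124--1146, 2024.

\bibitem{zvm}
W.~Zhang, S.~Vedantam, and U.~Mitra, ``Joint transmission and state estimation: A constrained channel coding approach,'' arXiv:1104.0547, 2011.

\bibitem{nwsp}
H.~Nikbakht, M.~Wigger, S.~Shamai (Shitz), and H.~V. Poor, ``Integrated sensing and communication in the finite blocklength regime,'' arXiv:2401.15752, 2024.

\bibitem{sw}
T.~Sturma and M.~Wigger, ``Typicality with feedback,'' arXiv:2507.16384, 2025.

\bibitem{chen}
Y.~Chen, T.~Oechtering, M.~Skoglund, and Y.~Luo, ``On general capacity-distortion formulas of integrated sensing and communication,'' arXiv:2310.11080, 2023.

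\bibitem{awk}
M.~Ahmadipour, M.~Wigger, and M.~Kobayashi, ``Joint sensing and communication over memoryless broadcast channels,'' arXiv:2011.03379, 2020.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{dv}
M.~D. Donsker and S.~R.~S. Varadhan, ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \emph{Comm. Pure Appl. Math.}, vol.~28, pp.~1--47, 1975.

\bibitem{lf}
Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389, 2012.

\bibitem{shannon}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, pp.~6--25, 1957.

\bibitem{kallenberg}
O.~Kallenberg, \emph{Foundations of Modern Probability}, 3rd~ed. Springer, 2021.

\bibitem{gray}
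R.~M. Gray, \emph{Entropy and Information Theory}, 2nd~ed. Springer, 2011.

\bibitem{liu}
Y.~Liu, ``A simple converse proof and a unified capacity formula for channels with input constraints,'' arXiv:0807.0042, 2008.
\end{thebibliography}

\end{document}
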